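# Eigenstate entanglement of the Heisenberg chain lies below the free-fermion Page curve at small subsystem fractions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the entanglement entropy of an interval of $fV$ sites, with fixed $0<f\le\frac12$, in the Bethe eigenstates of the periodic spin-$\frac12$ Heisenberg (XXX) chain of length $V$. Numerical work has suggested that the average has the volume-law coefficient of free fermions, which falls short of the maximum $f\log2$ by a term of order $f^2$. We prove that, as $V\to\infty$, the Heisenberg chain falls short by at least $cf^2\log(1/f)$, with an absolute constant $c>0$. The two behaviors therefore differ for all sufficiently small $f$. The bound holds for the average over all Bethe eigenstates and over those with $J_z=0$. With $c$ depending on $\varepsilon$, it holds for all but a fraction $\varepsilon$ of the individual states. The logarithm is a harmonic sum over the SU(2) representations that label the quasilocal charges. The proof does not assume the string hypothesis.

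## I. Introduction

A Haar-random pure state is almost maximally entangled [1]. Its entropy is the standard benchmark for highly excited eigenstates of chaotic Hamiltonians, and it has been computed in sectors of U(1) symmetry [2] and of SU(2) symmetry [3,4]. Chakraborty, Hackl and Kieburg [4] motivate their SU(2) calculation by the use of the volume-law coefficient to tell chaotic systems from integrable ones. This raises the question of the correct benchmark on the integrable side.

The established candidate comes from free fermions. For translation-invariant free fermions, the average eigenstate entropy per site lies below $f\log 2$ by an amount between $f^2/2$ and $f^2\log2$ [5]. Random Gaussian states behave similarly [6]. LeBlond, Mallayya, Vidmar and Rigol [7] found numerically that the coefficient of the XXZ chain, including its SU(2)-symmetric point, is very close to the free-fermion one, and suggested that the two may coincide. Further numerical comparisons appear in [3,8].

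General arguments do not decide this question. Energy conservation forces a deficit of order one [9]. The bound $2^M$ on the Schmidt rank of a Bethe state with $M$ magnons [10] gives nothing extensive when $M\approx V/2$.

Here we show that free fermions are not the right benchmark for the spin-$\frac12$ Heisenberg chain. For fixed $0<f\le\frac12$ and large $V$, the average over its Bethe eigenstates obeys
$$
\langle S_A\rangle\le V\big[f\log 2-c\,f^2\log(1/f)\big].\tag{I.1}
$$
For small $f$ this is extensively smaller than the free-fermion value.

We use the quasilocal charges of Ilievski, Medenjak and Prosen [11], of which there is one family for each dimension $d\ge2$ of an auxiliary spin. We evaluate them at the edge of their strip of quasilocality, where their range is comparable to the subsystem. Family $d$ then provides of order $fV/d$ independent probes of the eigenstate, each costing an entropy of order $f$. Summing over $d$ up to a power of $1/f$ gives (I.1).

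The difficulty is to add up extensively many noncommuting probes with a constant that does not deteriorate with $d$. We do this through an exclusion principle derived from the Yang–Baxter equation.

Section II sets up the charges and their two-point functions. Section III proves the exclusion principle, an entropy inequality valid for every state, and a lower bound on fluctuations between eigenstates. Section IV states and proves the main theorem and compares it with earlier work. Section V discusses what remains open.

## II. Review of the model

### A. Bethe eigenstates

The Hamiltonian is $H=\sum_{x\in\mathbb Z_V}\vec\sigma_x\cdot\vec\sigma_{x+1}$. The subsystem is $A=\{1,\dots,\ell\}$ with $\ell=\lfloor fV\rfloor$. The *deficit* of a state $\rho$ on $A$ is
$$D=\ell\log2-S(\rho)\ge0 .$$

Let $\vec s$ be the irreducible spin matrices on an auxiliary space $\mathbb C^d$, and put
$$
R_x(\lambda)=\lambda+i\big(\tfrac12+\vec s\cdot\vec\sigma_x\big),\qquad T_d(\lambda)=\operatorname{tr}R_V\cdots R_1,\qquad \tau=\lambda^2+\tfrac{d^2}4 .
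$$
We have $(\frac12+\vec s\cdot\vec\sigma)^2=d^2/4$, and transposition in $\mathbb C^d$ is equivalent to $\vec s\to-\vec s$. Hence
$$
\operatorname{tr}(R_V\cdots R_1)^{-1}=\tau^{-V}T_d(\lambda-i),\qquad T_d(\lambda)^\dagger=T_d(\bar\lambda-i).\tag{II.1}
$$

We use two standard facts [13].

1. All $T_d(\lambda)$ commute with each other, with $H$ and with the total spin. Moreover, $T_2(0)$ is a nonzero multiple of the lattice translation.
2. Let $U=R_y\cdots R_{x+1}$. Take two copies $a,b$ of $\mathbb C^d$, and let $P_k$ project onto their total spin $k$. With $w=\lambda-\mu$,
$$
\mathcal R\,U_a(\lambda)U_b(\mu)=U_b(\mu)U_a(\lambda)\,\mathcal R,\qquad \mathcal R=\sum_{k=0}^{d-1}r_kP_k,\quad \frac{r_k}{r_{k-1}}=\frac{w+ik}{w-ik}.\tag{II.2}
$$
We normalize $r_1=1$.

The *Bethe eigenstates* form an orthonormal joint eigenbasis of the $T_d(\lambda)$, arranged in SU(2) multiplets with definite $J$ and $J_z$. We write $\mathbb P$ for the uniform distribution on these $2^V$ states, $\omega$ for the normalized trace on the physical spins, and $\|O\|_2^2=\omega(OO^\dagger)$.

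We fix a cutoff $N\ge2$ and work on
$$\mathcal X=\{(d,u):2\le d\le N,\ -d\le u\le d\}.$$
The letters $C,c$ denote absolute positive constants that may change from line to line. A function of spectral parameters is *tame* if it is independent of $V$, and is analytic and bounded by $N^C$ within complex distance $N^{-C}$ of the real domain under consideration. The limit $V\to\infty$ is always taken at fixed $f$ and $N$.

### B. The adjoint Lax operator

Let $\mathcal K_d$ be the space of $d\times d$ matrices modulo the identity, represented by traceless matrices. Under the generators $\partial_\alpha=[s^\alpha,\cdot\,]$ it contains each spin $k=1,\dots,d-1$ once. Let $\mathcal C=\vec\partial^{\,2}$ be the Casimir operator.

We give $\mathcal K_d$ the inner product $\operatorname{tr}(m^\dagger\mathcal Cm')$. Choose a Hermitian orthonormal basis $e_p$ adapted to the spin decomposition, with $e_\alpha$ a positive multiple of $s^\alpha$ for $\alpha=1,2,3$. Greek indices always take these three values.

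**Lemma 1.** *We have*
$$
R_xe_qR_x^{-1}=b\,(\mathsf a_x)_q+\sum_pe_p(\mathbb L_x)_{pq},\qquad \mathsf a_x=a_d(\sigma^1_x,\sigma^2_x,\sigma^3_x,0,\dots,0),
$$
*where $a_d=\frac13\sqrt{d^2-1}$, $b=\tau^{-1}\sqrt{3/(2d)}$, and*
$$
\tau\mathbb L=\tau-\tfrac12\mathcal C+\vec\sigma\cdot\big(i\lambda\vec\partial+\vec{\mathcal N}\big).\tag{II.3}
$$
*The vector operator $\vec{\mathcal N}$ is anti-Hermitian, independent of $\lambda$, and changes $k$ by $\pm1$. The operator $\vec\sigma\cdot\vec{\mathcal N}$ couples the two copies of total spin $k+\frac12$ in $\mathcal K_d\otimes\mathbb C^2$ with strength*
$$n_k=\tfrac12\sqrt{k(k+2)(d^2-(k+1)^2)}.$$
*For $\lambda=u+\frac i2$ with $(d,u)\in\mathcal X$, the operator $\mathbb L$ is unitary and $\|\omega(\mathbb L)\|\le1-N^{-C}$.*

*Proof.* Let $\vec s_L,\vec s_R$ be left and right multiplication on all $d\times d$ matrices. Put $\Gamma_1=\frac12+\vec\sigma\cdot\vec s_L$ and $\Gamma_2=\frac12-\vec\sigma\cdot\vec s_R$. Both are Hermitian for the Hilbert–Schmidt product and square to $d^2/4$. Conjugation by $R$ equals $\tau^{-1}(\lambda+i\Gamma_1)(\lambda-i+i\Gamma_2)$.

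The operators $\Gamma_\pm=\Gamma_1\pm\Gamma_2$ anticommute, and
$$
\Gamma_+=1+\vec\sigma\cdot\vec\partial,\qquad \mathcal C=\Gamma_+(\Gamma_+-1),\qquad \Gamma_-^2=d^2-\Gamma_+^2 .
$$
Multiplying out gives (II.3) with $\vec\sigma\cdot\vec{\mathcal N}=\frac12\Gamma_-(1-\Gamma_+)$.

On the copies of total spin $k+\frac12$ coming from spins $k$ and $k+1$, we have $\Gamma_+=k+1$ and $\Gamma_+=-(k+1)$, respectively. Thus $\Gamma_-$ exchanges them. The identity component of $\vec\sigma\cdot\vec{\mathcal N}m$ is $\frac2d\sum_\alpha\sigma^\alpha\operatorname{tr}(s^\alpha m)$, which gives the term $b\,\mathsf a$. The remaining properties of $\vec{\mathcal N}$ follow from
$$
\mathcal C\,\vec\sigma\cdot\vec{\mathcal N}=\tfrac12\Gamma_+(\Gamma_+^2-1)\Gamma_-,\qquad (\vec\sigma\cdot\vec{\mathcal N})^2=-\tfrac14(\Gamma_+^2-1)(d^2-\Gamma_+^2).
$$

For $\lambda=u+\frac i2$, put $\beta=u^2+\frac{d^2+1}4$. Then
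$$\tau\mathbb L=\big(\beta-\tfrac12\Gamma_+^2\big)+\big(iu\Gamma_++\vec\sigma\cdot\vec{\mathcal N}\big).$$
The brackets are Hermitian and anti-Hermitian, respectively, and they commute. The difference of their squares is $\beta^2-d^2/4=|\tau|^2$, so $\mathbb L$ is unitary.

Finally, $\omega(\mathbb L)$ is diagonal with eigenvalues $1-q/\tau$, where $q=k(k+1)/2\ge1$. Their squared moduli are $1-q(2\operatorname{Re}\tau-q)/|\tau|^2$, and $2\operatorname{Re}\tau-q\ge\frac12$. ∎

### C. Fields and charges

For an interval $(x,y]$, define the *string* $\mathbb U$ and the *field* $\Psi$ by
$$
\mathbb U=\mathbb L_y\cdots\mathbb L_{x+1},\qquad \Psi=\sum_{x<x'\le y}\mathsf a_{x'}\mathbb L_{x'-1}\cdots\mathbb L_{x+1}.
$$
Iterating Lemma 1 gives
$$
Ue_qU^{-1}=b\,\Psi_q+\sum_pe_p\mathbb U_{pq}.\tag{II.4}
$$
An argument $u$ means $\lambda=u+\frac i2$. A bar, as in $\bar\Psi(v)$ or $\bar\tau(v)$, means $\lambda=v-\frac i2$. For real $v$, the bar takes the adjoint of every entry.

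Let $\Psi_x$ and $\mathbb U_x$ refer to the interval $(x,\ell]$. Our probes of the subsystem are
$$
X_A=\sum_{1\le x<y\le\ell}h_{xy}=\sum_{x,\alpha}\Psi_{x,\alpha}\sigma_x^\alpha,\qquad h_{xy}=\sum_\alpha(\mathsf a_y\mathbb L_{y-1}\cdots\mathbb L_{x+1})_\alpha\,\sigma_x^\alpha .\tag{II.5}
$$

They are truncations of the conserved charges of [11]. Indeed, by (II.1), $\tau^{-V}T_d'(\lambda)T_d(\lambda-i)$ is the trace of the map $m\mapsto U'mU^{-1}$ for the whole ring. Let the derivative act at site $x$, and use cyclicity of the trace together with (II.4). The differentiated factor is $m\mapsto mR_x^{-1}$, which sends $1$ to $(\lambda-\frac i2-i\vec s\cdot\vec\sigma_x)/\tau$. After subtracting a constant and rescaling, we obtain
$$
Q=\sum_{x\in\mathbb Z_V}\sum_{r=1}^{V-1}h_{x,x+r}+\sum_{x\in\mathbb Z_V}\operatorname{tr}\big(\mathbb L_{x+V-1}\cdots\mathbb L_{x+1}\mathbb B_x\big),\tag{II.6}
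$$
with a tame one-site matrix $\mathbb B_x$. Thus $Q$ is diagonal in the Bethe basis. We call the two kinds of terms in (II.6) *arcs* and *loops*.

### D. Two-point functions

For $(d,u),(d',v)\in\mathcal X$, put $t=u-v$ and
$$\mathcal E=\omega\big(\mathbb L(u)\otimes\bar{\mathbb L}(v)\big),$$
acting on $\mathcal K_d\otimes\mathcal K_{d'}$. Objects with argument $v$ belong to dimension $d'$. With $Z_1=\sum_\alpha e_\alpha\otimes e_\alpha$,
$$
\omega\big(h_{x,x+r+1}(u)\,h_{x,x+r+1}(v)^\dagger\big)=a_da_{d'}\langle Z_1,\mathcal E^rZ_1\rangle .\tag{II.7}
$$
Different arcs are orthogonal unless they together cover the ring, because their endpoints carry traceless operators.

For $d=d'$, let $Z_k$ be the sum of $e_p\otimes e_p$ over the spin-$k$ component, and let $\Omega=\sum_kZ_k$. Write $\Pi_0$ for the orthogonal projection onto $\Omega$.

**Lemma 2.** *Restrict $\mathcal E$ to SU(2)-invariant tensors.*

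*(a) The inverse $(1-\mathcal E)^{-1}$ is tame if $d\ne d'$. If $d=d'$, it is tame on $|t|\ge N^{-C}$ for any fixed exponent.*

*(b) If $d=d'$ and $|t|\le N^{-C}$ with $C$ large enough, then $\mathcal E$ has a simple eigenvalue $\theta$ with spectral projection $\Pi$. The functions $\Pi$, $(1-\mathcal E)^{-1}(1-\Pi)$ and $t/(1-\theta)$ are tame. We have $\Pi=\Pi_0$ at $t=0$, and*
$$
\theta=1-i\nu_d(u)\,t+O(t^2),\qquad \nu_d(u)=\frac{d^2}{2|\tau(u)|^2}.\tag{II.8}
$$

*Proof.* On invariant tensors, the two Casimir operators agree and $\sum_\alpha\partial_\alpha\otimes\partial_\alpha=-\mathcal C$. The mixed terms $\sum_\alpha\partial_\alpha\otimes\mathcal N_\alpha$ and $\sum_\alpha\mathcal N_\alpha\otimes\partial_\alpha$ vanish, since they would produce an invariant tensor with unequal spins. So (II.3) gives
$$
\tau(u)\bar\tau(v)\,(1-\mathcal E)=\mathbb G+\tfrac12t(t+2i)\,\mathcal C,\tag{II.9}
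$$
where
$$\mathbb G=\tfrac18(d^2+d'^2-4)\,\mathcal C-\tfrac14\mathcal C^2-\sum_\alpha\mathcal N_\alpha\otimes\mathcal N_\alpha$$
is Hermitian and independent of $u,v$. This reduction appears in [11]. We need a gap for $\mathbb G$ that is valid for all $d,d'$.

Set $u=v=0$, so that both values of $\tau$ are positive, and use primes for dimension $d'$. Regard an invariant tensor $z$ as an intertwiner $\mathcal K_{d'}\to\mathcal K_d$. It acts on spin $k$ by a scalar $z_k$, with $z_k=0$ for $k\ge\min(d,d')$. By unitarity,
$$
2\langle z,(1-\mathcal E)z\rangle=\sum_{p,q}\big\|(\mathbb Lz-z\mathbb L')_{pq}\big\|_2^2 .
$$
Choose the phases of the spin components successively so that the couplings $n_k,n_k'$ are nonnegative, absent couplings being zero. At total spin $k+\frac12$, the two off-diagonal entries of $\mathbb Lz-z\mathbb L'$ add up to
$$(n_k/\tau+n_k'/\tau')(z_k-z_{k+1}).$$
Therefore
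$$
\langle z,\mathbb Gz\rangle\ge N^{-C}\sum_{k=1}^{\max(d,d')-2}|z_k-z_{k+1}|^2 .
$$
For $d\ne d'$, this gives $\mathbb G\ge N^{-C}$. For $d=d'$, unitarity gives $\mathbb G\Omega=0$, and all other eigenvalues are at least $N^{-C}$.

For real $t$, the right side of (II.9) has Hermitian part at least $\mathbb G$ and anti-Hermitian part $it\,\mathcal C$. This proves (a). Part (b) is analytic perturbation theory across the gap, using $\langle\Omega,\mathcal C\Omega\rangle/\langle\Omega,\Omega\rangle=d^2/2$. ∎

We equip $\mathcal X$ with the measure $\mathrm d\mathsf m=\nu_d(u)\,\mathrm du$. Since $\nu_d(u)$ is comparable to $d^{-2}$ on $|u|\le d$, the total mass $\Lambda=\mathsf m(\mathcal X)$ satisfies
$$
c\log N\le\Lambda\le C\log N .\tag{II.10}
$$
This is the source of the logarithm in (I.1).

## III. Analytical results with arbitrary auxiliary spin

### A. Exchange relation and exclusion principle

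Call a kernel *admissible* if it can be written as
$$K(u,v)=\sum_j\phi_j(u)\chi_j(v),\qquad \sum_j|\phi_j|^2,\ \sum_j|\chi_j|^2\le N^C .$$
Arrays are admissible if their entries are. We use three elementary facts.

- Products of two admissible kernels, and sums of $N^C$ of them, are admissible.
- Tame functions are admissible, also when cut off to a union of cells of a grid with mesh $N^{-C}$. This follows by Taylor expansion on sufficiently small cells.
- The matrices $\mathcal E^n$ are admissible uniformly in $n$. Their entries are Hilbert–Schmidt products of entries of unitary strings.

The principal-value kernel $1/(u-v)$ has norm $\pi$ on $L^2$, also for functions with values in a Hilbert space. For admissible $K$, the kernel $K/(u-v)$ therefore has norm at most $N^C$. Taking matrix elements, we get
$$
\Big\|\iint F(u)\overline{G(v)}\,\frac{K(u,v)}{u-v}\,O(u)O'(v)\,\mathrm du\,\mathrm dv\Big\|\le N^C\|F\|_{L^2}\|G\|_{L^2}\tag{III.1}
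$$
whenever $\|O(u)\|,\|O'(v)\|\le1$.

The next identity is a lattice analogue of the Zamolodchikov–Faddeev relations [14].

**Lemma 3.** *Let $d=d'$ and $|t|\le N^{-C}$ with $C$ large enough. On every interval,*
$$
\sum_\alpha\Psi_\alpha(v)^\dagger\Psi_\alpha(u)+\big(\Psi(u)\otimes\bar\Psi(v)\big)z=\frac{\kappa+\varrho\,\big(\mathbb U(u)\otimes\bar{\mathbb U}(v)\big)z}{u-v}+W,\qquad\|W\|\le N^C .\tag{III.2}
$$
*The scalar $\kappa$, the covector $\varrho$ and the invariant tensor $z$ are tame and independent of the interval. At $u=v$ we have $z=3\Omega$.*

*Proof.* Put $\lambda=u+\frac i2$ and $\mu=v-\frac i2$, so that $w=i+t$. Define
$$
\mathsf A(m\otimes n)=m_a\mathcal R^{-1}n_b\mathcal R,\qquad \mathsf B(m\otimes n)=\mathcal R^{-1}n_b\mathcal R\,m_a .
$$
Replace $m$ by $U(\lambda)mU(\lambda)^{-1}$ and $n$ by $U(\mu)nU(\mu)^{-1}$. This conjugates both expressions by $U_a(\lambda)U_b(\mu)$, as one sees from (II.2) and its rearrangements
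$$U_a^{-1}\mathcal R^{-1}U_b=U_b\mathcal R^{-1}U_a^{-1},\qquad U_b^{-1}\mathcal R\,U_a=U_a\mathcal R\,U_b^{-1}.$$
Consequently, any identity
$$
r_0\mathsf A(z)+r_0\mathsf B(Z_1)=\kappa_0\,1\tag{III.3}
$$
survives the replacement.

We solve (III.3) for $z=\sum_{k\ge1}g_kZ_k$ and $\kappa_0$. Both sides are combinations of $P_0,\dots,P_{d-1}$, so this is a $d\times d$ linear system. Its coefficients are tame, because $r_0=t/(t+2i)$ and $|r_k|^{\pm1}\le Ck^C$ for $k\ge1$ and $|t|\le\frac12$.

At $t=0$ we have $r_0\mathcal R^{-1}=P_0=|0\rangle\langle0|$, and $r_k=(-1)^{k-1}k(k+1)/2$ for $k\ge1$. For $e_p$ of spin $k$, the vectors
$$(e_p)_a|0\rangle=(-1)^k(e_p)_b|0\rangle$$
form an orthogonal basis of the range of $P_k$, with squared norm $1/(dk(k+1))$. Hence, at $t=0$,
$$
r_0\mathsf A(Z_k)=-\frac{P_k}{2d},\qquad r_0\mathsf B(Z_1)=-\frac{3P_0}{2d}.
$$
The system thus has an inverse of norm at most $N^C$ at $t=0$, with solution $z=3\Omega$. It follows that it has a tame solution nearby.

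Now make the replacement in (III.3), insert (II.4), divide by $r_0$, and take the trace against $1-P_0$. There are four kinds of terms.

- Terms with two fields give $(d^2-1)b(\lambda)b(\mu)$ times the left side of (III.2).
- Terms with one field vanish, since $\operatorname{tr}[(1-P_0)(e_p)_a]=0$, likewise for $b$, and $\mathcal R$ commutes with $P_0$.
- Terms with two strings that come from $\mathsf B$ are bounded by $N^C$, since $(1-P_0)\mathcal R^{-1}$ has no pole. They form $W$.
- Terms with two strings that come from $\mathsf A$ have at most a simple pole. Together with $\kappa_0/r_0$, they form the fraction. ∎

**Lemma 4 (exclusion principle).** *On an interval of any length $n\ge1$, for $F\in L^2[-d,d]$ and $|u|\le d$,*
$$
\Big\|\int F(u)\Psi_p(u)\,\mathrm du\Big\|\le N^C\|F\|_{L^2},\qquad \|\Psi_p(u)\|\le N^C\sqrt n .\tag{III.4}
$$

*Proof.* First let $F$ be supported in an interval $I$ of length $\delta$. Let $M$ be the best constant in the first inequality, over all such $F$ and all $p$. It is finite for each $n$. Write $\Psi_p(F)=\int F\Psi_p\,\mathrm du$, and integrate (III.2) against $F(u)\overline{F(v)}$, with $\|F\|_{L^2}=1$.

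If $z$ is replaced by $3\Omega$, the left side dominates $3\Psi_p(F)\Psi_p(F)^\dagger$ for every $p$. Taylor expansion of $z-3\Omega$ about the center of $I\times I$ shows that this replacement costs at most $N^C\delta M^2$. The right side is at most $N^C$ by (III.1). So
$$3M^2\le N^C\delta M^2+N^C .$$
Take $\delta$ to be a sufficiently small inverse power of $N$, and cover $[-d,d]$ by $N^C$ such intervals. This proves the first inequality.

For the second, let $v\to u$ in (III.2). The numerator must vanish at $v=u$. By unitarity and the product rule, its derivative has norm at most $N^Cn$. ∎

By the Cauchy–Schwarz inequality in the index $j$, Lemma 4 implies, for admissible $K$ and any $d,d'$,
$$
\Big\|\iint F(u)\overline{G(v)}K(u,v)\,\Psi_p(u)\Psi_q(v)^\dagger\,\mathrm du\,\mathrm dv\Big\|\le N^C\|F\|_{L^2}\|G\|_{L^2}.\tag{III.5}
$$
The same holds with the two fields in the opposite order. Integrating first over $v$ and then applying Lemma 4 also gives
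$$
\Big\|\iint F(u)\overline{G(v)}\,\frac{K(u,v)}{u-v}\,\Psi_p(u)\,\mathrm du\,\mathrm dv\Big\|\le N^C\|F\|_{L^\infty}\|G\|_{L^2}.\tag{III.6}
$$

### B. From charges to entropy

Let $\rho$ be any state on $A$, and write $\rho(O)=\operatorname{Tr}\rho O$. Let $\rho_x$ be its marginal on $[x,\ell]$, and let $\rho_x'=\frac{\mathbb 1}2\otimes\rho_{x+1}$. The relative entropies
$$D_x=S(\rho_x\|\rho_x')=\log2+S(\rho_{x+1})-S(\rho_x)$$
sum to the deficit $D$.

Let $E_x$ be the normalized partial trace over sites $1,\dots,x$, and put $\|O\|_*=\max_x\|E_{x-1}O-E_xO\|$. The $x$-th difference has zero expectation in $\rho'_x$. Pinsker's inequality $\|\rho_x-\rho_x'\|_1^2\le2D_x$ therefore gives
$$
|\rho(O)-\omega(O)|\le\|O\|_*\sqrt{2\ell D}.\tag{III.7}
$$
This is Marton's chain-rule argument [15]. Applied directly to the charges it loses powers of $N$, so we apply it to their quadratic variation instead.

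For a function $F$ on $\mathcal X$ with $|F|\le2$, put
$$
\Phi_{x,\alpha}=\int F\,\Psi_{x,\alpha}\,\mathrm d\mathsf m,\qquad X(F)=\int F\,X_A\,\mathrm d\mathsf m=\sum_{x,\alpha}\Phi_{x,\alpha}\sigma_x^\alpha,
$$
$$
B=\sum_{x,\alpha}\big(\Phi_{x,\alpha}\Phi_{x,\alpha}^\dagger+\Phi_{x,\alpha}^\dagger\Phi_{x,\alpha}\big).
$$
We have $\operatorname{Tr}(\sqrt{\rho_x}-\sqrt{\rho_x'})^2\le D_x$ [16]. Writing $\rho_x-\rho'_x=(\sqrt{\rho_x}-\sqrt{\rho'_x})\sqrt{\rho_x}+\sqrt{\rho'_x}(\sqrt{\rho_x}-\sqrt{\rho'_x})$, we obtain
$$|(\rho_x-\rho_x')(O)|\le\sqrt{D_x}\,\Big(\sqrt{\rho_x(OO^\dagger)}+\sqrt{\rho_x'(O^\dagger O)}\Big).$$
Apply this to $O=\Phi_{x,\alpha}\sigma_x^\alpha$ and sum over $x$ and $\alpha$. The result is
$$
|\rho(X(F))|^2\le6D\,\rho(B).\tag{III.8}
$$

**Lemma 5.** *For every state $\rho$ and every $F$ with $|F|\le2$,*
$$|\rho(B)-\omega(B)|\le2\ell+N^C\sqrt{\ell D}.$$

*Proof.* By (III.7), it suffices to write $B=B'+B''$ with $\|B'\|_*\le N^C$ and $\|B''\|\le\ell$.

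For a tame invariant tensor $z$, consider $O=\sum_{y=1}^\ell(\Psi_y(u)\otimes\bar\Psi_y(v))z$. Use $\Psi_{x-1}=\Psi_x\mathbb L_x+\mathsf a_x$ and trace out one site at a time. The terms linear in the fields have zero partial trace, because $\mathcal K_d$ contains no invariant vector. The term without fields is a scalar. With $z_x=\sum_{r=0}^{x-2}\mathcal E^rz$, we find
$$
E_{x-1}O-E_xO=(\Psi_x\otimes\bar\Psi_x)(\mathbb L_x\otimes\bar{\mathbb L}_x-\mathcal E)z_x+\big(\Psi_x\mathbb L_x\otimes\mathsf a_x+\mathsf a_x\otimes\bar\Psi_x\bar{\mathbb L}_x\big)z_x .\tag{III.9}
$$
The same formula holds with all operator products reversed, with the same $\mathcal E$. It also holds for strings in place of fields, without the second term. In the estimates below, operators at site $x$ are expanded in Pauli matrices.

Take a grid of mesh $\delta$, a sufficiently small inverse power of $N$. Call a cell *near* if $d=d'$ and it touches the diagonal. Call all other cells *far*.

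*Far cells.* Here $z_x=(1-\mathcal E^{x-1})(1-\mathcal E)^{-1}z$ is admissible by Lemma 2(a). By (III.4) and (III.5), the integral of (III.9) has norm at most $N^C$, for both orders of the fields.

*Near cells, order $\Phi\Phi^\dagger$.* Here
$$
z_x=(1-\mathcal E^{x-1})(1-\mathcal E)^{-1}(1-\Pi)z+\frac{1-\theta^{x-1}}{1-\theta}\,\Pi z .
$$
Since $\theta^n=\operatorname{tr}\Pi\mathcal E^n$ is admissible, so is $t\,z_x$. Thus (III.6) and its adjoint bound the integral of the second term in (III.9).

At $u=v$, unitarity gives $(\mathbb L\otimes\bar{\mathbb L})\Omega=\Omega$. Hence $(\mathbb L\otimes\bar{\mathbb L}-\mathcal E)\Pi$ is $t$ times a tame function, which cancels the pole of $(1-\theta)^{-1}$. So $(\mathbb L\otimes\bar{\mathbb L}-\mathcal E)z_x$ is admissible, and (III.5) bounds the first term.

*Near cells, order $\Phi^\dagger\Phi$.* Apply (III.2). Its field term has just been treated. Its scalar term does not contribute to $\|\cdot\|_*$. Its string term has differences
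$$t^{-1}\varrho\,(\mathbb U_x\otimes\bar{\mathbb U}_x)(\mathbb L_x\otimes\bar{\mathbb L}_x-\mathcal E)z_x,$$
whose integrals are bounded by (III.1). The terms $W$ form $B''$. The near cells have total area at most $N^C\delta$, so $\|B''\|\le\ell N^C\delta\le\ell$. ∎

**Lemma 6.** *Uniformly in $|F|\le2$, we have $\omega(B)=2\|X(F)\|_2^2=O(\ell)$ at fixed $N$. There is also a finite partition $\mathcal P$ of $\mathcal X$, depending only on $N$, with the following property. For large $\ell$, every such $F$ with zero $\mathsf m$-mean on each cell satisfies $\omega(B)\le C\Lambda\ell$.*

*Proof.* By (II.7) and orthogonality of arcs,
$$
\tfrac12\omega(B)=\|X(F)\|_2^2=\sum_{n=0}^{\ell-1}\iint F\bar F\;a_da_{d'}\big\langle Z_1,(1-\mathcal E)^{-1}(1-\mathcal E^n)Z_1\big\rangle\,\mathrm d\mathsf m\,\mathrm d\mathsf m .
$$
By Lemma 2 and (II.9),
$$(1-\mathcal E)^{-1}=\delta_{dd'}\frac{2\tau(u)\bar\tau(v)}{id^2t}\,\Pi_0+\mathcal T,$$
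with $\mathcal T$ continuous on $\mathcal X^2$. For the polar part, note that
$$
a_d^2\langle Z_1,\Pi_0(1-\mathcal E^n)Z_1\rangle=1-\tfrac13\sum_{p,\alpha}\omega\big(\mathbb U_{p\alpha}(u)\mathbb U_{p\alpha}(v)^\dagger\big),
$$
where the strings have length $n$. The subtracted term is an inner product of two unit vectors, one depending on $u$ and the other on $v$. The kernel $1/(u-v)$ has norm $\pi$, and $2|\tau|^2\nu_d/d^2=1$. So the polar part contributes at most
$$2\pi\int|F|^2\,\mathrm d\mathsf m\le8\pi\Lambda$$
for each $n$. This constant contains no power of $N$.

In the remaining part, $\ell^{-1}\sum_{n<\ell}\mathcal E^nZ_1\to0$ boundedly off the diagonal. That part therefore equals
$$\ell\iint F\bar F\,a_da_{d'}\langle Z_1,\mathcal TZ_1\rangle\,\mathrm d\mathsf m\,\mathrm d\mathsf m+o(\ell),$$
uniformly in $F$. The kernel is uniformly continuous and independent of $\ell$. For a fine enough partition, the integral has modulus at most $\Lambda$ whenever $F$ has zero mean on each cell. ∎

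Combining (III.8) with Lemmas 5 and 6 gives the entropy inequality.

**Proposition 7.** *Let $\ell$ be large, depending on $N$. Let $|F|\le2$, with zero mean on each cell of $\mathcal P$. Then every state $\rho$ on $A$ satisfies*
$$
|\rho(X(F))|^2\le C\,\ell D\,\Big(\Lambda+N^C\sqrt{D/\ell}\Big).\tag{III.10}
$$

### C. Fluctuations between eigenstates

Define the normalized translation average
$$
\widehat X=\frac1{\ell\sqrt{V\ell}}\sum_{x\in\mathbb Z_V}X_{A+x}=\frac1{\sqrt{V\ell}}\sum_{x,r}g(r/\ell)\,h_{x,x+r},\qquad g(y)=(1-y)_+ .
$$
Bethe eigenstates are translation invariant, so
$$
\xi_\psi(d,u):=\langle\psi|\widehat X|\psi\rangle=\sqrt{V/\ell^3}\;\langle\psi|X_A|\psi\rangle .\tag{III.11}
$$

**Proposition 8.** *There is an absolute constant $C_1$ such that for every $\varepsilon>0$ there are $\eta,f_0>0$ with the following property. If $f\le\min(f_0,N^{-C_1})$, then for every $(d,u)\in\mathcal X$,*
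$$\limsup_{V\to\infty}\mathbb P\big(|\xi_\psi(d,u)|\le\eta\big)\le\varepsilon .$$

*Proof.* Fix a small $\varepsilon_1\in(0,\frac1{20})$, to be chosen in terms of $\varepsilon$.

*Step 1: $\widehat X$ is almost diagonal.* In the spirit of Mazur's bound [17], we approximate it by conserved charges. For integers $j\ge1$, let
$$Q_j=(V\ell)^{-1/2}\,Q\Big(u-\frac{ij}{\nu_d(u)\ell}\Big).$$
We claim that, as $V\to\infty$, the Hilbert–Schmidt products among $\widehat X,Q_1,Q_2,\dots$ equal the $L^2(0,\infty)$ products among $g,e^{-y},e^{-2y},\dots$, up to errors of at most
$$N^Cf^{-1}e^{-2/f}+o(1).\tag{III.12}$$

Assign $j=0$ to $\widehat X$. For a pair $j,j'$, Lemma 2(b) gives
$$\theta=1-(j+j')/\ell+O(\ell^{-2}),\qquad \Pi=\Pi_0+O(\ell^{-1}).$$
Since $\|\mathbb L\|\le1+O(\ell^{-1})$, the powers $\mathcal E^r$ with $r\le V$ stay bounded as $V\to\infty$. So do the partial sums of $\mathcal E^r(1-\Pi)$ on invariant tensors. Also, $a_d^2\langle Z_1,\Pi_0Z_1\rangle=1$.

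By (II.7) and summation by parts, pairs of equal arcs therefore contribute the claimed integrals, cut off at $y=1/f$. The effect of the cutoff is within (III.12).

All other nonzero contributions come from two arcs or loops that together cover the ring. Suppose that $n$ sites are covered only once. There are at most $C(n+1)V^2$ such pairs. Cut the ring at the endpoints and insertions, of which there are at most four. A stretch covered once contributes a power of $\omega(\mathbb L)$. A stretch of length $r$ covered twice contributes $\mathcal E^r$, now acting on all tensors. For a string of length $r\le V$ with shift $j$,
$$
\sum_{p,q}\|\mathbb U_{pq}\|_2^2=\langle\Omega,\mathcal E^r\Omega\rangle=(d^2-1)e^{-2jr/\ell}+o(1),
$$
uniformly in $r$. By Cauchy–Schwarz, the entries of $\mathcal E^r$ for the pair $j,j'$ are at most $N^Ce^{-(j+j')r/\ell}$ when $V$ is large.

For $j,j'\ge1$, each pair is thus bounded by $N^C(1-N^{-C})^ne^{-2(V-n)/\ell}$. Summing and dividing by $V\ell$ gives (III.12). Pairs involving $\widehat X$ have $n\ge V/2$ and contribute $o(1)$. This proves the claim.

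The functions $e^{-jy}$, $j\ge1$, span a dense subspace of $L^2(0,\infty)$. Choose a finite combination within $\varepsilon_1/2$ of $g$. Its coefficients depend only on $\varepsilon_1$. For small $f$ and large $V$, the same combination of the $Q_j$ is within $\varepsilon_1$ of $\widehat X$. The diagonal part is the best diagonal approximation, so
$$
\|\widehat X-\operatorname{diag}(\xi_\psi)\|_2\le\varepsilon_1 .\tag{III.13}
$$
The same computation gives $\|\widehat X\|_2^2\to\frac13$ and $\|X_A\|_2^2/\ell^2\to\frac12$.

*Step 2: the spectrum is spread out.* Let $L=\lceil2\varepsilon_1^{-2}\rceil$, and place $M=\lfloor V/(L\ell)\rfloor$ adjacent blocks of length $L\ell$ on the ring. Let $Y_m$ be the part of $\widehat X$ that comes from translates of $A$ inside block $m$.

The omitted translates form $M$ groups with disjoint supports. One has at most $(L+1)\ell$ members and the others have at most $\ell$. Hence, for small $f$,
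$$
\Big\|\widehat X-\sum_mY_m\Big\|_2^2\le\frac1L+(L+1)^2f\le\varepsilon_1^2 .\tag{III.14}
$$
One of the two Hermitian parts of $\sum_mY_m$, say the real part, has variance at least $\frac18$. Its spectral distribution is that of a sum of $M$ independent, identically distributed, centered variables.

By (II.5) and Lemma 4, $\|\operatorname{Re}X_A\|_*\le N^C\sqrt\ell$. Apply (III.7) to the normalized spectral projections of $\pm\operatorname{Re}X_A$ onto $(y,\infty)$. Each projection then has normalized trace at most $\exp(-y^2/(N^C\ell^2))$. By the triangle inequality for the Schatten 3-norm,
$$\omega(|\operatorname{Re}Y_m|^3)\le(LN^C\sqrt f)^3 .$$
By the Berry–Esseen theorem, the spectral distribution of $\operatorname{Re}\sum_mY_m$ gives the interval $[-2\eta,2\eta]$ weight at most $C\eta+L^2N^C\sqrt f$.

The Hoffman–Wielandt inequality says that the ordered eigenvalues of two Hermitian matrices differ, in root mean square, by at most their distance in $\|\cdot\|_2$. With (III.13) and (III.14), it yields
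$$
\mathbb P(|\xi_\psi|\le\eta)\le C\eta+L^2N^C\sqrt f+4\varepsilon_1^2/\eta^2 .
$$
Take $C_1$ so large that $N^C\le f^{-1/4}$. Then choose $\eta$, $\varepsilon_1$ and $f_0$, in this order. ∎

## IV. Final result and its relation to previous work

> **Theorem.** For every $\varepsilon\in(0,1)$ there is $c_\varepsilon>0$ with the following property. Fix $0<f\le\frac12$, and let $A$ be an interval of $\ell=\lfloor fV\rfloor$ sites in the periodic spin-$\frac12$ Heisenberg chain. For all sufficiently large $V$, at least a fraction $1-\varepsilon$ of the Bethe eigenstates satisfy
> $$S_A\le\ell\log2-c_\varepsilon\,f^2\log(1/f)\,V .\tag{IV.1}$$
> For even $V$, the same holds among the Bethe eigenstates with $J_z=0$. In particular, the average over either family satisfies (I.1) with an absolute constant $c>0$.

*Proof.* Enlarging $A$ cannot decrease the deficit. So it suffices to treat $f$ below a threshold depending on $\varepsilon$, and then reduce $c_\varepsilon$. Take $N=\lfloor f^{-\gamma}\rfloor$ with a small absolute $\gamma>0$. By (II.10), $\Lambda\ge c\log(1/f)$.

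By Proposition 8, Fubini's theorem and Markov's inequality, the set $\{|\xi_\psi|>\eta\}\subset\mathcal X$ has measure at least $\Lambda/2$ with probability at least $1-2\varepsilon-o(1)$. For each cell $I\in\mathcal P$, Lemma 6 bounds the mean of $|\int_I\xi_\psi\,\mathrm d\mathsf m|^2$ by
$$V\ell^{-3}\|X(1_I)\|_2^2=O(1/\ell).$$
Hence, for large $V$ and with probability at least $1-3\varepsilon$,
$$
\int|\xi_\psi|\,\mathrm d\mathsf m\ge\frac{\eta\Lambda}2,\qquad\sum_{I\in\mathcal P}\Big|\int_I\xi_\psi\,\mathrm d\mathsf m\Big|\le\frac{\eta\Lambda}4 .\tag{IV.2}
$$

For such a state, let $F_0=\bar\xi_\psi/|\xi_\psi|$, with $F_0=0$ where $\xi_\psi=0$. Obtain $F$ by subtracting from $F_0$ its mean on each cell. Then $|F|\le2$ and $|\int F\xi_\psi\,\mathrm d\mathsf m|\ge\eta\Lambda/4$. Proposition 7 and (III.11) give
$$
\frac{\eta^2\Lambda^2}{16}\,\frac{\ell^3}V\le C\,\ell D\,\Big(\Lambda+N^C\sqrt{D/\ell}\Big).
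$$
If $D\ge f\Lambda\ell$, then (IV.1) holds. Otherwise, for small enough $\gamma$, the bracket is at most $C\Lambda$. Then $D\ge c\eta^2\Lambda\ell^2/V$, and (IV.1) holds again. Renaming $\varepsilon$ proves the first statement.

The operator $X_A$ is SU(2) invariant, so (IV.2) is a property of multiplets. A multiplet has weight $(2J+1)2^{-V}$ among all states. Among the states with $J_z=0$, it has weight $\binom V{V/2}^{-1}\le C\sqrt V2^{-V}$. In the latter ensemble, the multiplets with $J<a\sqrt V$ have total weight
$$1-\binom V{V/2+\lceil a\sqrt V\rceil}\Big/\binom V{V/2}\le2a^2+o(1).$$
So (IV.2) fails there with probability at most $2a^2+C\varepsilon/a+o(1)$. Choosing $a=\varepsilon^{1/3}$ and renaming $\varepsilon$ proves the second statement.

The bound on the averages follows by taking $\varepsilon=\frac12$, since $D\ge0$ for every state. ∎

The table compares this result with the known benchmarks.

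| Ensemble | Average deficit per site as $V\to\infty$ |
|---|---|
| Haar-random states [1] | $0$ |
| Random fermionic Gaussian states [6] | $\frac12f^2+O(f^3)$ |
| Translation-invariant free fermions [5] | between $\frac12f^2$ and $f^2\log2$ |
| Bethe eigenstates of the Heisenberg chain | at least $cf^2\log(1/f)$ |

**Free fermions.** We recall the short argument of [5], which also covers half filling. Consider a plane-wave Slater determinant with correlation matrix $C_A$ on $A$. Its deficit is at most $\log2\cdot\operatorname{tr}(2C_A-1)^2$. The signs $2n_k-1$ of different momenta are uncorrelated over all states and negatively correlated at half filling. In both cases the trace has mean at most $\ell^2/V$. Together with the theorem, this gives
$$
\liminf_{V\to\infty}\frac{\langle S_A\rangle_{\rm free}-\langle S_A\rangle_{\rm Heisenberg}}V\ge f^2\big(c\log(1/f)-\log2\big).
$$
The right side is positive for all sufficiently small $f$. This excludes equality of the two volume-law coefficients as functions of $f$. The finite-size extrapolations of [7] were made at $f=\frac12$, where our bound does not decide the comparison.

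**SU(2) sectors.** The theorem applies to any subfamily containing a fixed positive fraction of either ensemble, with a constant depending on that fraction. Examples are the central fifth of the spectrum and the states with $a\sqrt V\le J\le a'\sqrt V$, for fixed $0\le a<a'$. It does not cover a single prescribed $J$, nor the extensive spins studied in [4].

**Choice of eigenbasis.** Consider an eigenspace of $H$ of dimension $n$. By concavity of the entropy and the bound $\log n$ on the entropy of mixing, the average entropy in any orthonormal basis exceeds the Bethe average by at most $\log n$. So (I.1) extends to every eigenbasis of $H$ if the mean logarithm of the degeneracy is $o(V)$. We do not prove this property of the spectrum.

## V. Discussion and Outlook

The Heisenberg chain has infinitely many families of quasilocal charges, and the theorem shows that this is visible in the leading term of its eigenstate entanglement. Each family forces a deficit of order $f^2V$, as free fermions do, but with a weight of order $1/d$. These weights are not summable.

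The quantities in the proof have counterparts in the thermodynamic Bethe ansatz. By string-charge duality [12], the boundary values of the charges encode the densities of magnon bound states. The function $\nu_d/2\pi$ in (II.8) is the infinite-temperature density of states for bound states of $d-1$ magnons [18], with integral $d/(d^2-1)$ over the real line. On long intervals, the traces of the two terms on the left of (III.2) at $u=v$ are in the ratio $1:(d^2-1)$, which matches the filling $d^{-2}$. The proof uses neither identification.

This suggests treating each species as a free Fermi gas with $Vd/(d^2-1)$ modes at filling $d^{-2}$. Related numerical evidence for special Bethe states is given in [19]. Each mode would contribute a deficit $f^2/2$ as long as $f\ll d^{-2}$, for a total of $\frac14f^2\log(1/f)\,V$ at small $f$. This is a heuristic. We prove a lower bound of the same order on the deficit, with an unspecified constant. A matching upper bound and the existence of the limiting coefficient are not established here.

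Natural next steps are extensive total spin, where the reference state $\omega$ must be magnetized, and the XXZ chain, where the number of species depends on the anisotropy.
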